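# On Sparse Regression LDPC Codes and Their Weight Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse regression LDPC codes combine a linear outer code over $\mathbb F_q$ with a sparse regression inner code, and they use the outer code within the denoiser of approximate message passing (AMP). This article asks which property of the outer code sets the AMP threshold. The answer is the convex hull of its generalized Hamming weights. We give a closed formula for the state evolution threshold of every linear outer code under ideal denoising. It is correct within a universal factor for all $q$, and it becomes exact as $q$ grows, uniformly over lengths, rates, and noise levels. A companion formula covers the belief propagation (BP) denoiser. Over large fields, cyclic and MDS outer codes give no first-order gain, full-rank regular LDPC codes under BP are strictly worse than no outer code, and linear minimum distance has an exact price in rate. At no field size or SNR does a cyclic, MDS, or BP-decoded regular outer code support three bits per channel use.

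## I. Introduction and Background

Sparse regression codes (SPARCs) were introduced by Joseph and Barron [1]. As the section size grows, the mean square error (MSE) of a section tends to a step function of the effective SNR, which makes the AMP threshold explicit. With equal powers it is

$$R_1=\frac{\mathsf{snr}}{2(1+\mathsf{snr})}$$

nats per channel use, whereas a suitable power allocation reaches the capacity $C=\frac12\ln(1+\mathsf{snr})$ [1]–[3].

Ebert, Chamberland, and Narayanan [4] proposed sparse regression LDPC (SR-LDPC) codes. They keep the powers equal, add an LDPC code whose field size is the section size, and run BP inside the AMP denoiser. State evolution for such systems is studied in [4]–[6], but the MSE curve of the outer code is obtained numerically. Liu *et al.* [7] show that AMP is optimal when this curve has a prescribed shape. These results do not say which curve a given code has, and we know of no threshold formula for a general outer code.

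In algebraic coding theory, Wei [8] defined the generalized Hamming weight $d_j$ as the smallest support size of a $j$-dimensional subcode. Let $\hat d$ be the lower convex hull of the points $(j,d_j)$. Up to reflection, this is the Harder–Narasimhan polygon studied by Randriambololona [9].

This article connects the two subjects. For every $[L,k]$ outer code, the AMP threshold is

$$R^\star=\frac k2\,\min_{0<t\le k}\ \frac{\mathrm d}{\mathrm dt}\ln\Big(\hat d(t)+\frac L{\mathsf{snr}}\Big),\tag{1}$$

up to a factor that tends to one as $q\to\infty$, uniformly over codes. Derivatives are taken from the left. Replacing the minimum by the average gives exactly $C$. Thus AMP approaches capacity only when the weights, offset by $L/\mathsf{snr}$, grow geometrically along their hull. The known thresholds for power allocations correspond to direct sums of repetition codes.

The key step combines the concavity of Gaussian mutual information [10] with an average over information sets, in the spirit of Shearer's lemma. Other lower bounds on the mutual information of linear codes, based on erasure channels, appear in [11]. At fixed length, our limit resembles the nonhierarchical random energy model of Bolthausen and Kistler [12]. Our estimates hold at every length.

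## II. System Model

### A. Encoding

Let $q=2^m$ and $Q=\ln q$. The outer code $\mathcal C\subseteq\mathbb F_q^L$ is linear, has dimension $k\ge1$, and has no identically zero coordinate. A uniform codeword $\mathbf v$ is mapped to $\mathbf s=(\mathbf e_{v_1},\dots,\mathbf e_{v_L})\in\mathbb R^{qL}$. The receiver observes

$$\mathbf y=\mathbf A\mathbf s+\mathbf z\in\mathbb R^n,$$

where $\mathbf A$ has independent $\mathcal N(0,1/n)$ entries and $\mathbf z\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. The rate is $R=kQ/n$ nats, and $\mathsf{snr}=L/(n\sigma^2)\in(0,\infty]$. We write $a=L/\mathsf{snr}$ and $a'=aq/(q-1)$.

### B. Decoding

At iteration $t$, AMP applies a denoiser $\boldsymbol\eta_t$ to an effective observation. As in [4], we describe it by state evolution.

**Condition 1.** The effective observation behaves as $\mathbf r=\mathbf s+\tau_t\boldsymbol\zeta$ with $\boldsymbol\zeta$ standard Gaussian, where $\tau_0^2=\sigma^2+L/n$ and

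$$\tau_{t+1}^2=\sigma^2+\tfrac1n\,\mathbb E\|\mathbf s-\boldsymbol\eta_t(\mathbf s+\tau_t\boldsymbol\zeta)\|^2.\tag{2}$$

All our results are statements about recursion (2), in which $n$ may be any positive real. By [13], (2) gives the limiting MSE of AMP at each fixed iteration when the dimensions grow proportionally, the denoisers are uniformly Lipschitz, and their normalized second moments converge. This covers any fixed $\mathcal C$, with the denoisers used below, when many independent codewords share one matrix. For a single long codeword with the ideal denoiser, Condition 1 remains an assumption.

Until Section IV-C we use the ideal denoiser $\mathbb E[\mathbf s|\mathbf r]$. By induction on $t$, no other denoiser yields a smaller $\tau_t$. Define the normalized SNR $x$, information $F$, and MSE $M$ by

$$\frac1{\tau^2}=\frac{2qQ}{q-1}\,x,\qquad F(x)=\frac{I(\mathbf v;\mathbf r)}Q,\qquad M(x)=\frac q{q-1}\,\mathbb E\big\|\mathbf s-\mathbb E[\mathbf s|\mathbf r]\big\|^2 .$$

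The I-MMSE identity [14] reads $F'=M$. The function $M$ is continuous and nonincreasing, with $M(0)=L$. We write $f$ for the function $F$ of one uncoded symbol. It is concave and nondecreasing, with $f'(0)=1$ and $f(u)\le\min(u,1)$.

Recursion (2) becomes

$$x_{t+1}=\frac k{2R\,(M(x_t)+a')}.\tag{3}$$

The right side is nondecreasing in $x_t$, and $x_0$ is at most its value at zero. Hence $x_t$ increases to the smallest fixed point $x_\infty$, which may be infinite.

**Definition 2.** The *threshold for target* $X>0$ is

$$R(X)=\frac k{2\Lambda(X)},\qquad \Lambda(X)=\max_{0\le x\le X}x\,(M(x)+a').\tag{4}$$

Thus $x_\infty>X$ if and only if $R<R(X)$. This fits the decoder of [4], where AMP raises the effective SNR and an outer decoder then finishes the job.

## III. Computing the Threshold of an Outer Code

### A. Information Sets and Weights

For $T\subseteq[L]$, let $\operatorname{rk}(T)$ be the rank of the corresponding columns of a generator matrix. An information set is a set $B$ with $|B|=\operatorname{rk}(B)=k$. Let $\mathcal B\subset\mathbb R^L$ be the convex hull of the indicator vectors $\mathbf 1_B$ of information sets.

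**Definition 3.** The *profile* $\mathbf b$ of $\mathcal C$ is the point of $\mathcal B$ with least Euclidean norm. Its distinct values are $\beta_1>\dots>\beta_K$. We set

$$D_i=\#\{\ell:b_\ell\ge\beta_i\},\qquad j_i=\sum_{\ell:\,b_\ell\ge\beta_i}b_\ell,$$

with $D_0=j_0=0$ and $\beta_0=\infty$.

The next lemma is known from the theory of principal partitions [15], [9]. We include its proof for completeness.

**Lemma 4.**

1. Every set $T_x=\{\ell:b_\ell\le x\}$ satisfies $\operatorname{rk}(T_x)=\sum_{\ell\in T_x}b_\ell$. In particular, all $b_\ell$ are positive.
2. The vertices of $\hat d$ are the points $(j_i,D_i)$, and its slopes are $1/\beta_i$.

*Proof:* Write $\mathbf b=\mathbb E\mathbf 1_B$ for a random information set $B$. Since $\mathbf b$ has least norm, every $B$ of positive probability minimizes $\langle\mathbf b,\mathbf 1_B\rangle$. If $|B\cap T_x|<\operatorname{rk}(T_x)$, some column in $T_x$ lies outside the span of $B\cap T_x$. It can replace an element of $B\setminus T_x$, which lowers the inner product. Hence $|B\cap T_x|=\operatorname{rk}(T_x)$, and averaging gives the identity. The set $T_0$ has rank zero, so it is empty.

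A subcode of dimension $j$ with support $S$ has $j\le k-\operatorname{rk}(S^c)\le\sum_{\ell\in S}b_\ell$. This is at most the sum of the $|S|$ largest entries of $\mathbf b$. Therefore $(j,d_j)$ lies on or above the convex polygon through the points $(j_i,D_i)$. By part 1, the codewords vanishing on $\{\ell:b_\ell<\beta_i\}$ form a subcode of dimension $j_i$, so each vertex is attained. ∎

The proof of part 2 applies to any positive vector in $\mathcal B$ that satisfies part 1.

A code with $K=1$ is called *semistable* [9]. Equivalently, $d_j\ge jL/k$ for all $j$. MDS codes are semistable, since $d_j=L-k+j$. So are codes with a transitive automorphism group, such as cyclic and Reed–Muller codes, because the profile is unique and hence invariant.

### B. Mutual Information

Let $F(\mathbf x)$ be the normalized information when section $\ell$ has its own normalized SNR $x_\ell$. We use the following result of Payaró and Palomar [10]. For any finitely supported input $\mathbf S$, the information $I(\mathbf S;\operatorname{diag}(\boldsymbol\gamma)^{1/2}\mathbf S+\boldsymbol\zeta)$ is jointly concave in $\boldsymbol\gamma\ge\mathbf 0$. Indeed, its Hessian is $-\frac12\mathbb E[\boldsymbol\Sigma\circ\boldsymbol\Sigma]$, where $\boldsymbol\Sigma$ is the posterior covariance and $\circ$ is the entrywise product.

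**Proposition 5.** For all $\mathbf x\ge\mathbf 0$ and $T\subseteq[L]$,

$$\sum_\ell b_\ell f(x_\ell/b_\ell)\le F(\mathbf x)\le\operatorname{rk}(T)+\sum_{\ell\notin T}x_\ell.\tag{5}$$

In particular,

$$\sum_\ell b_\ell f(x/b_\ell)\le F(x)\le\sum_\ell\min(x,b_\ell).\tag{6}$$

*Proof:* Let $\mathbf x^B$ have entries $x_\ell/b_\ell$ on $B$ and zero elsewhere. With $B$ random as above, $\mathbb E\mathbf x^B=\mathbf x$. The symbols in $B$ are independent and uniform, so $F(\mathbf x^B)=\sum_{\ell\in B}f(x_\ell/b_\ell)$. Jensen's inequality gives the lower bound.

Since the channel is memoryless,

$$I(\mathbf v;\mathbf r\mid\mathbf v_T)\le\sum_{\ell\notin T}I(v_\ell;\mathbf r_\ell)\le Q\sum_{\ell\notin T}x_\ell.\tag{7}$$

Adding $H(\mathbf v_T)=Q\operatorname{rk}(T)$ gives the upper bound. Taking $T=T_x$ gives (6). ∎

The left side of (6) is the information of $k$ uncoded sections, of which $j_i-j_{i-1}$ have power $1/\beta_i$. The right side is the limit of that same quantity as $q\to\infty$. In this sense, every linear outer code acts as a power allocation.

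### C. The Threshold

Set $\varepsilon_q=\sqrt{\ln(2+Q)/Q}$ and

$$R^\star(X)=\frac k{2\max_{0\le i\le K}\min(X,\beta_i)\,(D_i+a)}.\tag{8}$$

**Theorem 6.** There is an absolute constant $c$ such that, for every $q$, every outer code, every $\mathsf{snr}\in(0,\infty]$, and every $X>0$,

$$e^{-c\varepsilon_q}\le\frac{R(X)}{R^\star(X)}\le e^{c\varepsilon_q}.$$

The order of $\varepsilon_q$ cannot be improved.

The proof appears in Appendix B. By Lemma 4, the rate $R^\star$ in (1) equals $R^\star(\beta_1)$. The next corollary shows why $\beta_1$ is the relevant target.

**Corollary 7.** Fix $\gamma>0$ and let $q\to\infty$. The following hold uniformly over codes and SNRs.

1. If $R\le(1+\gamma)^{-3}R^\star$, then $k-F(x_\infty)=o(k)$ and $M(x_\infty)=o(L)$.
2. If $R\ge(1+\gamma)^2R^\star$, then every decoder of the final effective observation has codeword error probability at least $\gamma/(1+\gamma)-o(1)$.

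*Proof:* Note that $R^\star(\lambda X)\ge R^\star(X)/\lambda$ for $\lambda\ge1$.

In the first case, Theorem 6 gives $x_\infty>(1+\gamma)^2\beta_1$ for large $q$. By (6) and estimate (11) below,

$$k-F((1+\gamma)\beta_1)\le k\,(1-f(1+\gamma))=o(k).$$

Concavity then gives $M(x_\infty)\le o(k)/(\gamma\beta_1)$, and $\beta_1\ge k/L$.

In the second case, $x_\infty\le\beta_1/(1+\gamma)$ for large $q$. Reveal every symbol with $b_\ell<\beta_1$. This leaves $q^{j_1}$ equally likely codewords. By (7), the observation carries at most $QD_1x_\infty\le Qj_1/(1+\gamma)$ nats about them. Fano's inequality completes the proof. ∎

**Remark 8.** The convergence is slow. At $q=256$ we have $\varepsilon_q\approx0.6$, and the code simulated in [4] operates at $0.80$ bit at an SNR where $R_1\approx0.54$ bit. Formula (1) is therefore not a numerical prediction at that size, and the large-field conclusions below do not conflict with those simulations.

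## IV. Consequences for Code Design

### A. Capacity and Minimum Distance

**Corollary 9.** Let $\mathsf{snr}<\infty$ and $g(\theta)=\ln\theta-1+1/\theta$.

1. If $\hat d$ has $K$ sides, then $R^\star\le\frac K2\big(1-(1+\mathsf{snr})^{-1/K}\big)$. Every semistable code has $R^\star=R_1$.
2. If $d_1\ge\delta L$ with $0\le\delta<1$, then $R^\star\le C-\frac12\,g(1+\delta\,\mathsf{snr})$.

Both bounds are approached arbitrarily closely over all sufficiently large fields.

*Proof:* Put $\theta_i=(D_i+a)/(D_{i-1}+a)$, so that $\prod_i\theta_i=1+\mathsf{snr}$. Since $2R^\star\beta_i(D_i+a)\le k$ and $\sum_i\beta_i(D_i-D_{i-1})=k$,

$$R^\star\le\frac12\sum_i\Big(1-\frac1{\theta_i}\Big)=C-\frac12\sum_i g(\theta_i).\tag{9}$$

Equality holds when $\beta_i(D_i+a)$ does not depend on $i$. Part 1 follows from the AM–GM inequality. Part 2 follows because $D_1\ge d_1$ and $g$ is nonnegative and increasing on $[1,\infty)$.

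For sharpness, fix numbers $\theta_i>1$ with product $1+\mathsf{snr}$. Take $L$ large and $q>L$, and round the corresponding $D_i$ to integers. Let $k_i=\lfloor\sqrt L(1-1/\theta_i)\rfloor$ and $k=\sum_ik_i$. A message is a polynomial of degree less than $k$. Group $i$ of the codeword lists, at $D_i-D_{i-1}$ distinct nonzero points, the values of its truncation to degrees below $k_i+\dots+k_K$.

Any choice of $k_i$ positions from each group is an information set, as one sees by interpolating groups $K,K-1,\dots,1$ in turn. Hence the vector equal to $k_i/(D_i-D_{i-1})\sim\sqrt L/(D_i+a)$ on group $i$ lies in $\mathcal B$. It satisfies part 1 of Lemma 4, because groups $i,\dots,K$ have rank $k_i+\dots+k_K$. It therefore determines $\hat d$, and (9) is asymptotically an equality.

Equal values of $\theta_i$ attain part 1. For part 2, group 1 is a Reed–Solomon code, so $d_1\ge D_1-k+1$. Take $\theta_1$ just above $1+\delta\,\mathsf{snr}$, take the other $\theta_i$ equal, and let $K$ grow. ∎

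### B. A Ceiling at Every Field Size

**Theorem 10.** Let $\mathcal C$ be semistable and $R\ge3\ln2$. For every $q$ and every SNR, including the noiseless case,

$$F(x_\infty)<\tfrac34k\qquad\text{and}\qquad M(x_\infty)\ge\tfrac3{64}L.$$

*Proof:* For $x\le x_\infty$, (3) gives $M(x)\le\min(L,k/(2Rx))$. The integral of this bound over $[0,2k/L]$ is

$$k\,\frac{1+\ln4R}{2R}\le k\,\frac{1+\ln(12\ln2)}{6\ln2}<0.7499\,k.$$

On the other hand, (6) and Lemma 16 give $F(2k/L)\ge kf(2)\ge3k/4$. Hence $x_\infty<2k/L$ and $F(x_\infty)<3k/4$. Similarly $F(4k/L)\ge15k/16$, so concavity yields $(4k/L)\,M(x_\infty)\ge3k/16$. ∎

For comparison, the uncoded binary system, which is randomly spread CDMA [16], numerically reaches about $2.08$ bits without noise.

### C. The BP-N Denoiser

We now turn to the denoiser of [4], which performs $N$ rounds of BP.

**Condition 11.** The Tanner graph has girth greater than $4N$, and every check has degree at least two.

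The depth-$N$ computation tree of symbol $\ell$ then defines a linear code $\mathcal T_\ell$ with no zero coordinate. BP returns the posterior of the root in this code. By translation symmetry, its MSE is the same for all codewords of $\mathcal T_\ell$. It therefore equals the minimum MSE of the root in $\mathcal T_\ell$, whose normalized value we denote by $M_\ell(x)$.

Replacing $M$ by $M^{(N)}=\sum_\ell M_\ell$ in (3) and (4) defines $R^{(N)}(X)$. Let $b^{(N)}_\ell$ be the root entry of the profile of $\mathcal T_\ell$. Neither $M_\ell$ nor $b^{(N)}_\ell$ depends on the edge labels, since on a tree they can be removed by rescaling symbols and checks.

**Theorem 12.** Fix $N$ and a bound on all degrees, and assume Condition 11. As $q\to\infty$, $R^{(N)}(X)$ equals $1+o(1)$ times expression (8), with $\beta_i$ and $D_i$ computed from $\mathbf b^{(N)}$ and $k$ unchanged. The convergence is uniform over graphs, labels, SNRs, and $X\in(0,2]$.

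The proof is in Appendix C. The ceiling of Theorem 10 also carries over.

**Corollary 13.** Consider a $(d_{\rm v},d_{\rm c})$-regular SR-LDPC code that satisfies Condition 11. If its design rate $(1-d_{\rm v}/d_{\rm c})LQ/n$ is at least $3\ln2$, then $M^{(N)}(x_t)\ge3L/64$ at every iteration, for every $q$ and SNR.

*Proof:* Given $q$, $L/n$, and $\sigma$, the recursion depends only on $(d_{\rm v},d_{\rm c},N)$, so we may choose the graph. The free product of $d_{\rm v}$ cyclic groups of order $d_{\rm c}$ is residually finite. Take a finite quotient in which no reduced word with between $1$ and $2N$ syllables becomes trivial. Use its elements as variables and the left cosets of the cyclic factors as checks, with unit labels.

This graph has girth greater than $4N$. Its code is transitive, hence semistable, and its rate is at least the design rate. Theorem 10 applies to it, and BP does no better than the ideal denoiser. ∎

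For large fields, a stronger limitation holds however many BP rounds are used.

**Proposition 14.** Fix $d\ge3$, $d_{\max}$, and $\gamma>0$. Assume Condition 11, with check degrees at least $d$ and variable degrees at most $d_{\max}$. If

$$R\ge(1+\gamma)\,\frac kL\,\frac{d-1}{d-2}\,R_1,$$

then $M^{(N)}(x_t)=(1-o(1))L$ as $q\to\infty$, uniformly in $t$, $N$, and the graph.

This is also proved in Appendix C. A full-rank code with check degree $d$ and variable degrees at least two has $k/L\le1-2/d$. Its limiting threshold is thus at most $(1-1/d)R_1$, strictly below that of the uncoded SPARC. For $(3,6)$-regular codes the bound is $\frac58R_1$.

## V. Conclusion

The AMP threshold of a sparse regression code with a linear outer code is governed by the convex hull of the weight hierarchy. The description is exact for large fields and holds within a constant factor for all fields. Under BP denoising, the large-field formula applies to the computation trees. An outer code that treats its symbols alike can correct residual errors, but it cannot raise the first-order threshold. High spectral efficiency requires a chain of subcodes with geometrically growing supports. The best constant in Theorem 10 remains open.

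## Appendix A: Estimates for One Section

Let $\rho=2qQu/(q-1)$, and let the $Z_g$ be independent standard Gaussians. The equivocation of one uncoded symbol is

$$Q(1-f(u))=\mathbb E\ln\Big(1+\sum_{g\ne0}e^{\sqrt\rho(Z_g-Z_0)-\rho}\Big).\tag{10}$$

Put $\Delta(u)=\min(u,1)-f(u)\ge0$. For $\lambda>1$, call $(\lambda,\xi)$ *admissible* if

$$\Delta(u)\le\xi\min(u,1/u)\qquad\text{whenever }u\notin(1/\lambda,\lambda).$$

**Lemma 15.** For each $q$ and $\xi>0$, the pair $(\lambda,\xi)$ is admissible for all large $\lambda$. For large $q$, the pair $(1+\epsilon,\epsilon^2)$ with $\epsilon=2\sqrt{\ln Q/Q}$ is admissible. Moreover, $\sup_u\Delta(u)\to0$ as $q\to\infty$.

*Proof:* Lowering $\rho$ to $2Qu$ can only increase (10). Jensen's inequality over the $Z_g$ with $g\ne0$ then bounds it by $\mathbb E\ln(1+e^W)$, where $W\sim\mathcal N(Q(1-u),2Qu)$. For $u<1$, subtracting $\mathbb EW$ gives $Q\Delta(u)\le\mathbb E\ln(1+e^{-W})$.

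We have $\ln(1+e^w)\le e^{sw}/s$ for $0<s\le1$. Choosing $s=|u-1|/(2u)$ in both cases gives

$$\Delta(u)\le\frac{2u}{Q|u-1|}\exp\Big(-\frac{Q(u-1)^2}{4u}\Big),\qquad u\ge\tfrac13,\ u\ne1.\tag{11}$$

Thus $u\Delta(u)\to0$ as $u\to\infty$. On $(0,1]$, the ratio $\Delta(u)/u$ is nondecreasing and tends to zero at the origin. This proves the first claim.

Now let $\lambda=1+\epsilon\le2$. At $u=1/\lambda$ and on $[\lambda,2]$, (11) gives

$$\frac{\Delta(u)}{\min(u,1/u)}\le\frac8{Q\epsilon}\,e^{-Q\epsilon^2/8}=\frac4{Q\sqrt{\ln Q}}\le\epsilon^2 .$$

Monotonicity of $\Delta(u)/u$ covers $u<1/\lambda$. For $u\ge2$, (11) gives $u\Delta(u)\le(4u/Q)e^{-Qu/16}\le64/Q^2$, which is at most $\epsilon^2$ for large $q$. Finally, $\sup\Delta=\Delta(1)\le1-f(1/\lambda)\to0$. ∎

**Lemma 16.** For every $q=2^m$, $f(2)\ge3/4$ and $f(4)\ge15/16$.

*Proof:* Since $\ln(1+\sum t_g)\le\sum\ln(1+t_g)$, expression (10) is at most $q-1$ times the equivocation of a test between two basis vectors. The binary entropy of $p$ is at most $2\sqrt{p(1-p)}\ln2$. That equivocation is therefore at most $\ln2$ times the Bhattacharyya coefficient $e^{-\rho/4}$. Hence

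$$m\,(1-f(u))\le(q-1)\,q^{-uq/(2q-2)}.$$

At $u=2$, the right side equals $1/4$ for $q=2$. It is below $0.48$ for $q=4$, below $0.66$ for $q=8$, and always below $1$. So it is at most $m/4$. Passing to $u=4$ multiplies it by $q^{-q/(q-1)}\le1/4$. ∎

## Appendix B: Proof of the Threshold Formula

We turn the bounds (6) on $F$ into bounds on its derivative. The errors must be measured against the quantity being estimated, because $k/L$ and $a$ may be arbitrarily small.

Let $U(x)=\#\{\ell:b_\ell\ge x\}$ and

$$\Lambda_0(X)=\max_{0\le x\le X}x\,(U(x)+a')=\max_{0\le i\le K}\min(X,\beta_i)(D_i+a').$$

Then

$$\sum_\ell\min(x,b_\ell)^2=\int_0^x2t\,U(t)\,\mathrm dt\le2x\Lambda_0(x).\tag{12}$$

**Proposition 17.** Let $(\lambda,\xi)$ be admissible and $\kappa=\xi/(\lambda-1)$, with $3\kappa\lambda<1$. Then

$$\lambda^{-2}(1-3\kappa\lambda)\le\frac{\Lambda(X)}{\Lambda_0(X)}\le\lambda^2(1+3\kappa).$$

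*Proof:* Let $y=\lambda x$ with $x>0$. By concavity,

$$(y-x)M(y)\le F(y)-F(x)\le(y-x)M(x).$$

We begin with the upper bound. By (6), $F(y)-F(x)\le\sum_\ell\phi(b_\ell)$, where $\phi(b)=\min(y,b)-bf(x/b)$.

- For $b\ge y$, admissibility gives $\phi(b)\le y-x+\xi x$.
- On $(0,y]$, $\phi(b)=b(1-f(x/b))$ is nondecreasing, so the same bound holds.
- For $b\le x/\lambda$, admissibility gives $\phi(b)\le\xi b^2/x$.

Summing and using (12), we obtain

$$(y-x)M(y)\le(y-x+\xi x)\,U(x/\lambda)+2\xi\Lambda_0(x).$$

Consequently,

$$y(M(y)+a')\le(1+\kappa)\,y\,\big(U(y/\lambda^2)+a'\big)+2\kappa\lambda\Lambda_0(y)\le\lambda^2(1+3\kappa)\Lambda_0(y).$$

Maximizing over $y\le X$ gives the upper bound.

For the lower bound, (6) gives $F(y)-F(x)\ge\sum_\ell\psi(b_\ell)$, where $\psi(b)=bf(y/b)-\min(x,b)$.

- For $b\le x$, admissibility gives $\psi(b)\ge-\xi b^2/y$.
- On $[x,\infty)$, $\psi$ is nondecreasing because $f(u)/u$ is nonincreasing. There $\psi(b)\ge-\xi x^2/y$.
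- For $b\ge\lambda y$, admissibility gives $\psi(b)\ge y-x-\xi y$.

Summing, using (12), and dividing by $\lambda-1$ yields

$$xM(x)\ge(1-\kappa\lambda)\,x\,U(\lambda^2x)-\frac{2\kappa}\lambda\Lambda_0(x).$$

Add $xa'$, bound $\Lambda_0(x)$ by $\Lambda_0(X)$, and maximize over $x\le X/\lambda^2$. This gives

$$\Lambda(X)\ge\Big(\frac{1-\kappa\lambda}{\lambda^2}-\frac{2\kappa}\lambda\Big)\Lambda_0(X),$$

as claimed. ∎

*Proof of Theorem 6:* For large $q$, Lemma 15 provides $\lambda=1+\epsilon$ and $\kappa=\epsilon=O(\varepsilon_q)$. For each of the finitely many remaining $q$, it provides an admissible pair with $\xi=1/12$ and $\lambda\ge2$, so that $3\kappa\lambda\le1/2$. Proposition 17 applies in both cases. Replacing $a'$ by $a$ costs a factor of at most $q/(q-1)$. This proves the estimate.

For the optimality of the order, take $L=k=1$, $\mathsf{snr}=\infty$, and $X=1$, so that $\Lambda_0(1)=1$. Let $u=1-\frac14\sqrt{\ln Q/Q}$. The event $\max_{g\ne0}Z_g\le\sqrt{2Q}$ has probability at least $1/2$. At normalized SNR $u$, the probability $P$ of a correct decision therefore satisfies

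$$P\ge\tfrac12\Pr\big(Z_0>\sqrt{2Q}\,(1-u)\big)=Q^{-1/16-o(1)}.$$

The posterior $\boldsymbol\mu$ has $\mathbb E\|\boldsymbol\mu\|_2^2\ge(\mathbb E\|\boldsymbol\mu\|_\infty)^2=P^2$. Hence $M(u)\le\frac q{q-1}(1-P^2)\le u$ for large $q$. It follows that $\Lambda(1)\le u$, and so $R(1)/R^\star(1)\ge1/u$. ∎

## Appendix C: Analysis of the BP-N Denoiser

*Proof of Theorem 12:* Every tree code has length at most some constant $L_0$. By Lemma 4, its profile values lie in the finite set $E=\{i/j:1\le i\le j\le L_0\}$.

Fix $x>0$ outside $E$, and choose $h>0$ so that $[x-h,x+h]$ avoids $E\cup\{0\}$. In $\mathcal T_\ell$, vary the SNR of the root over this interval and keep all others at $x$. Apply (5) with $T=T_x$. The two bounds differ by at most $L_0\sup\Delta$. The upper one is affine in the root SNR, with slope $\mathbf 1\{b_\ell^{(N)}>x\}$. The information is concave in the root SNR, and its derivative at $x$ is $M_\ell(x)$. Therefore

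$$\big|M_\ell(x)-\mathbf 1\{b_\ell^{(N)}>x\}\big|\le\frac{L_0\sup\Delta}h\to0.$$

Take $\lambda>1$ close to one, and apply this at the finitely many points $\lambda^{\pm1}b$ with $b\in E$. Since $M_\ell$ is nonincreasing with values in $[0,1]$, we get, uniformly in $x$,

$$U(\lambda x)-o(L)\le M^{(N)}(x)\le U(x/\lambda)+o(L),$$

where $U$ and $\Lambda_0$ are now formed from $\mathbf b^{(N)}$. The maximum in (4) thus lies between $\Lambda_0(X)/\lambda-o(XL)$ and $\lambda\Lambda_0(X)+o(XL)$. For $X\le2$ we have $\Lambda_0(X)\ge XL/(2L_0)$. Letting $\lambda\downarrow1$ completes the proof. ∎

For a bound that is uniform in $N$, we track Gallager's function through the tree. The check node step is the hashing inequality of [17]. The constant $1/(d-1)$ has an analogue for subspace channels in [18].

*Proof of Proposition 14:* Put $x=\frac{d-2}{(d-1)(1+\gamma/2)}$ and $x'=xq/(q-1)$. Choose $\alpha\in(1,2]$ with $(d-1)(1-\alpha x)>1$, and let $s=1-1/\alpha$.

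At normalized SNR $x$, each message $\boldsymbol\mu$ is the posterior of a uniform symbol observed through a channel $W$ defined by a subtree. Set

$$\Gamma=q^s\,\mathbb E\|\boldsymbol\mu\|_\alpha=\int\Big(\frac1q\sum_gW(r|g)^\alpha\Big)^{1/\alpha}\mathrm dr .$$

By Hölder's inequality,

$$\Gamma^\alpha=\min_P\frac1q\sum_g\int W(r|g)^\alpha P(r)^{1-\alpha}\,\mathrm dr,$$

where the minimum over densities is attained at $P\propto(\sum_gW(\cdot|g)^\alpha)^{1/\alpha}$. For this $P$, translation symmetry makes the integral independent of $g$. Taking a product of such densities shows that $\Gamma$ is submultiplicative at a variable node. For a local observation, the choice $P=\mathcal N(\mathbf 0,\tau^2\mathbf I)$ gives $\Gamma\le q^{s\alpha x'}$.

At a check node, the incoming messages $\boldsymbol\mu_i$ are independent. By $\mathbb F_q$-linearity, the law of each is unchanged when its indices are multiplied by a nonzero scalar. We may therefore average over independent uniform nonzero labels $\omega_i$. Two distinct tuples $\mathbf g,\mathbf g'$ then have the same sum $\sum_i\omega_ig_i$, written $\mathbf g\sim\mathbf g'$, with probability at most $1/(q-1)$. With $p(\mathbf g)=\prod_i\boldsymbol\mu_i(g_i)$, the outgoing message satisfies

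$$\mathbb E_\omega\|\boldsymbol\mu\|_\alpha^\alpha=\sum_{\mathbf g}p(\mathbf g)\,\mathbb E_\omega\Big(\sum_{\mathbf g'\sim\mathbf g}p(\mathbf g')\Big)^{\alpha-1}\le\prod_i\|\boldsymbol\mu_i\|_\alpha^\alpha+(q-1)^{1-\alpha}.$$

Here we used that $t^{\alpha-1}$ is concave and subadditive. The same properties of $t^{1/\alpha}$ give

$$\mathbb E\|\boldsymbol\mu\|_\alpha\le\prod_i\mathbb E\|\boldsymbol\mu_i\|_\alpha+(q-1)^{-s}.\tag{13}$$

We claim that, for large $q$, every check message has $\Gamma\le3$. Proceed by induction from the leaves. If the check messages entering a variable obey the claim, then its outgoing message, or its final belief, satisfies

$$\mathbb E\|\boldsymbol\mu\|_\alpha\le3^{d_{\max}}q^{-s(1-\alpha x')}.\tag{14}$$

All factors in (13) are at most one, so we may keep only $d-1$ of them. The next check message then has

$$\Gamma\le3^{d_{\max}(d-1)}\,q^{s[1-(d-1)(1-\alpha x')]}+2 .$$

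This is at most $3$ once $q$ exceeds a constant independent of $N$, which proves the claim.

At the root, $\mathbb E\|\boldsymbol\mu\|_2^2\le\mathbb E\|\boldsymbol\mu\|_\alpha\to0$ by (14). Hence $M^{(N)}(x)=(1-o(1))L$. Since $R_1=L/(2(L+a))$, the assumption on $R$ gives $2Rx\,(M^{(N)}(x)+a')>k$ for large $q$. Recursion (3) therefore never passes $x$, and the proposition follows. ∎
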